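# Identification limits for exceedance and force of centrality from sparse functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

The exceedance distribution of a trajectory records how long it stays above each threshold. Existing error bounds for the Wasserstein–Fréchet mean of these distributions contain a term that depends on the number $N$ of measurements per subject and persists when subjects are added. We determine how small such a term can be. Consider trajectories that are uniformly bounded together with two derivatives, need not be monotone, and are measured with noise at $N\ge2$ random times. As the number of subjects tends to infinity, the minimax Wasserstein risk decreases to a limit of exact order $N^{-3}$. We obtain the corresponding order for every Hölder smoothness and every Wasserstein metric. For twice differentiable trajectories whose Fréchet mean has a bounded Lipschitz density, the ambiguity at interior thresholds is of order $N^{-3}$ for the exceedance function and, up to logarithmic factors, $N^{-2}$ for the force of centrality. The lower bounds come from constructing indistinguishable populations. The upper bounds use quantum query algorithms as a tool of approximation theory.

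## 1 Introduction

The time that a process spends above a critical level often matters more than the timing of the excursions. Chang and McKeague (2022) analyzed wearable device data from this point of view. Kundu, Zhou and Müller (2025), henceforth KZM, map each trajectory to an exceedance distribution, call its hazard function the force of centrality, and relate these objects to predictors by Fréchet regression (Petersen and Müller, 2019). For $n$ twice differentiable trajectories with $N$ noisy measurements each, their regression bounds contain the term $\{\log(nN)/N\}^{2/5}$, which arises from reconstructing the individual curves.

Elsewhere in functional data analysis, such terms are removed by pooling. Under random designs, mean and covariance functions can be estimated consistently with bounded $N$ (Yao, Müller and Wang, 2005). Under a common design, an error of order $N^{-2}$ remains for a twice differentiable mean (Cai and Yuan, 2011). We show that mean exceedance under a random design follows neither pattern: the error that survives unlimited pooling has exact order $N^{-3}$.

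The lower bound holds for every estimator and every $n$, even without noise. The upper bound concerns the limit $n\to\infty$, and we give no rate in $n$. Both refer to trajectories that may rise and fall. KZM state several results under an additional bound on the individual exceedance densities, which forces monotone paths and is not imposed here; see Section 2.

The closest statistical work concerns Wasserstein barycenters when each distribution is seen through an i.i.d. sample. See Bigot et al. (2018), the binomial mixture approach of Peng et al. (2026), and the preprint arXiv:2612.35086. That model has no measurement times, so smoothness of a trajectory cannot be exploited.

Our argument uses the duality between indistinguishability and polynomial approximation (Bogdanov et al., 2016) and the polynomial method of Beals et al. (2001). For $\beta$-Hölder functions, $N$ quantum queries give error $N^{-\beta-1}$ for the integral (Novak, 2001) and $N^{-2\beta}$ for the maximum (Goćwin, 2006). Nayak and Wu (1999) approximate a median in rank. These results do not settle our problem. The mean of the integral is identified exactly, and a rank error $1/N$ may cause an error of the same order in value. The new ingredients are a construction that transfers a hidden parity to a whole interval of quantiles, and a counting lemma whose error is proportional to the weight of the time intervals in which a threshold is actually crossed.

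Section 2 introduces the model. Section 3 contains the results, followed by a discussion in Section 4. All proofs are in the Supplement.

## 2 Exceedances under sparse sampling

For $Y:[0,1]\to\mathbb R$ and Lebesgue measure $\lambda$, let
$$F_Y(u)=\lambda\{t:Y(t)\le u\},\qquad Q_Y(p)=\inf\{u:F_Y(u)\ge p\}.$$
If $Y$ has law $P$, the Fréchet mean of the exceedance distributions has quantile function $Q_P=\mathbb E_PQ_Y$. We write $F_P$ for its distribution function, $S_P=1-F_P$ for its exceedance function, and $h_P=F_P'/S_P$ for its force of centrality. The $q$-Wasserstein distance is the $L^q(0,1)$ distance between quantile functions; KZM use $q=2$.

For $\beta>0$, put $d=\lceil\beta\rceil-1$ and $\gamma=\min(\beta,1)$. Let $\mathcal H^\beta$ consist of the functions with
$$\max_{0\le j\le d}\|Y^{(j)}\|_\infty\le1,\qquad |Y^{(d)}(t)-Y^{(d)}(t')|\le|t-t'|^{\beta-d}.$$
Other radii follow by rescaling. The smoothness in KZM is $\beta=2$. We observe
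$$(t_{ij},\,Y_i(t_{ij})+\epsilon_{ij}),\qquad 1\le i\le n,\quad 1\le j\le N.$$

**Assumption 1.** The $Y_i$ are i.i.d. with a law $P$ on $\mathcal H^\beta$.

**Assumption 2.** The times are i.i.d. with a density between $1/K_0$ and $K_0$. The errors are i.i.d. with mean zero and variance at most $\nu_0^2$. Trajectories, times and errors are independent.

The design density and the error law may be unknown. Write $P\sim_N\tilde P$ if $(Y(t_1),\dots,Y(t_N))$ has the same distribution under $P$ and $\tilde P$ for all $t_1,\dots,t_N$. Define the *identification diameter* and the minimax risk by
$$\mathcal D_q(N)=\sup_{P\sim_N\tilde P}\|Q_P-Q_{\tilde P}\|_q,\qquad \mathcal R_q(n,N)=\inf_{\hat Q}\sup\mathbb E\|\hat Q-Q_P\|_q .$$
The first supremum is over laws on $\mathcal H^\beta$, and the second is over models satisfying Assumptions 1 and 2.

**Proposition 1.** *Let $N\ge2$ and $1\le q\le\infty$. If two models satisfying Assumptions 1 and 2 generate the same law of the data, then $P\sim_N\tilde P$. Moreover,*
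$$\mathcal R_q(n,N)\ge\tfrac12\mathcal D_q(N)\quad\text{for all }n,\qquad \lim_{n\to\infty}\mathcal R_q(n,N)\le\mathcal D_q(N).$$

We do not assume that $F_Y$ has a bounded density. If a $C^1$ path has a critical point, it maps an adjacent time interval of length $s$ into an interval of length $o(s)$, which rules out a bounded density. That assumption therefore leaves only monotone paths. For these, $Q_Y(p)$ is the smaller of $Y(p)$ and $Y(1-p)$ if $p\le1/2$ and the larger otherwise, so two measurements identify $Q_P$. Wasserstein bounds for plug-in estimators do not need the assumption, since $\|Q_Y-Q_Z\|_\infty\le\|Y-Z\|_\infty$.

## 3 Identification and convergence

### 3.1 Exceedance functions

We begin with an example in which both Fréchet means are available in closed form.

**Theorem 1.** *Let $\beta>0$, $\tau\in(0,1/8]$ and $N\ge1$. Put $m=N+1$ and $\omega=16\pi m/\tau$. There are a constant $c=c(\beta,\tau)>0$ and laws $P_+\sim_NP_-$ on $\mathcal H^\beta$ such that*
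$$Q_{P_\pm}(p)=c\,m^{-\beta}\Big\{1-\frac{3\tau}{32}+p\pm\frac{\sin(\omega p)}{2\omega}\Big\},\qquad \tau\le p\le1-\tau. \tag{1}$$
*All trajectories are positive and infinitely differentiable, with absolutely continuous exceedance distributions. At levels $p\in(\tau,1-\tau)$ with $\omega p\in2\pi\mathbb Z$, the two means have a common quantile $u$, and $h_{P_-}(u)=3h_{P_+}(u)$.*

Thus, without regularity conditions on the Fréchet mean, the force of centrality can be ambiguous by a factor of three for every $N$.

For the converse, let $\mathcal A_N$ be the set of finite sums of bounded Borel functionals, each depending on the values of $Y$ at no more than $N$ fixed times. Members of $\mathcal A_N$ have equal expectations whenever $P\sim_N\tilde P$.

**Theorem 2.** *For every $\beta>0$, $N\ge1$ and $p\in(0,1)$, there is $\Phi\in\mathcal A_N$ such that*
$$\sup_{Y\in\mathcal H^\beta}|Q_Y(p)-\Phi(Y)|\le CN^{-\beta-\gamma},$$
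*where $C$ depends only on $\beta$.*

No condition is placed on the level sets of $Y$. For $\beta\ge1$, Theorems 1 and 2 match in all Wasserstein metrics. For rougher paths, the order depends on the metric.

**Theorem 3.** *For every $\beta>0$ and $1\le q\le\infty$, with constants depending only on $\beta$,*
$$\mathcal D_q(N)\asymp\begin{cases}N^{-\beta-1},&\beta\ge1,\\ N^{-2\beta-(1-\beta)/q},&0<\beta<1.\end{cases}$$

**Corollary 1.** *Under Assumptions 1 and 2 with $\beta=2$, for $N\ge2$ and $1\le q\le\infty$,*
$$\inf_n\mathcal R_q(n,N)=\lim_{n\to\infty}\mathcal R_q(n,N)\asymp N^{-3}.$$

This accuracy is unavailable for any single subject. Since $\int Q_Y=\int Y$, the lower bound of Bakhvalov (1959) for randomized integration shows that $N$ noise-free values leave a worst-case expected error of at least order $N^{-5/2}$ in $Q_Y$.

### 3.2 Force of centrality

Fix $\tau\in(0,1/8]$ and $L\ge4$. The next condition amounts to a bounded Lipschitz density for the Fréchet mean at interior thresholds.

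**Assumption 3.** On $[\tau,1-\tau]$, the function $Q_P$ is differentiable, $Q_P'\ge1/L$, and $Q_P'$ is Lipschitz with constant $L$.

**Theorem 4.** *Let $\beta=2$. Take suprema over pairs $P\sim_N\tilde P$ on $\mathcal H^2$ that both satisfy Assumption 3, and over thresholds with $F_P(u)\in[2\tau,1-2\tau]$. For all sufficiently large $N$,*
$$cN^{-3}\le\sup|S_P(u)-S_{\tilde P}(u)|\le CN^{-3},$$
$$cN^{-2}\le\sup|h_P(u)-h_{\tilde P}(u)|\le CN^{-2}\log^4N,$$
*where $c,C>0$ depend only on $\tau$ and $L$.*

Applying a difference quotient to Theorem 3, as KZM do with their uniform bound, would give only $N^{-3/2}$ for the force of centrality. The improvement comes from approximating increments of $Q_Y$ directly.

### 3.3 Conditional exceedance

Suppose a Euclidean predictor $X$ is also observed, with $(X,Y)$ independent of times and errors. The conditional target is $Q_\oplus(\cdot,x)=\mathbb E(Q_Y\mid X=x)$. The global and local Fréchet targets are the $L^2$ projections of $\mathbb E\{s(X,x)Q_Y\}$ onto the quantile functions, where the linear or local linear weights satisfy $\mathbb Es(X,x)=1$.

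**Corollary 2.** *Let $N\ge2$, and let two models satisfying Assumptions 1 and 2 generate the same joint law of $X$ and the measurements. Their conditional targets differ by at most $\mathcal D_q(N)$ in $L^q$, for almost every $x$. Their global or local targets differ by at most $\mathbb E|s(X,x)|\,\mathcal D_2(N)$ in $L^2$. For each of the three targets and every $n$, the minimax $L^2$ risk is at least $\mathcal D_2(N)/2$.*

For an illustration, let $X\in[0,1]$, and let $Y$ given $X=x$ have law $xP_++(1-x)P_-$. The measurements are then independent of $X$, although by (1) the conditional quantiles have a linear trend in $x$.

## 4 Discussion

For twice differentiable trajectories, no refinement of exceedance regression can bring the effect of discrete sampling below order $N^{-3}$. For the Fréchet mean, this order is reached as $n\to\infty$. The estimator in Proposition 1 is an ordinary minimum distance estimator; quantum algorithms serve only to show that certain polynomials exist.

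We have not determined how many subjects are needed to approach the limit, nor whether a logarithmic factor is needed in Theorem 4. The extension to random fields is also left open.

# Supplement

Constants $c,C$ may change between occurrences. For $P\sim_N\tilde P$, write $D=Q_P-Q_{\tilde P}$.

## S1 Proofs of Proposition 1 and the corollaries

The first step is a local version of the argument of Kotlarski (1967). Let $\varphi_{\mathbf t}$ be the characteristic function of $(Y(t_1),\dots,Y(t_N))$ and $\chi$ that of the error. Equal data laws give
$$\varphi_{\mathbf t}(\mathbf s)\prod_j\chi(s_j)=\tilde\varphi_{\mathbf t}(\mathbf s)\prod_j\tilde\chi(s_j)$$
for almost all $\mathbf t$, and then for all $\mathbf t$ by continuity.

Take $t_1=t_2$ and $s_j=0$ for $j\ge3$, and put $r=\chi/\tilde\chi$ near zero. The product $r(s_1)r(s_2)$ depends only on $s_1+s_2$, so it equals $r(s_1+s_2)$. The errors are centered, so $r'(0)=0$, and hence $r=1$ near zero. Thus $\varphi_{\mathbf t}=\tilde\varphi_{\mathbf t}$ near the origin. Both functions are entire because $Y$ is bounded. Therefore $P\sim_N\tilde P$.

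Conversely, if $P\sim_N\tilde P$ and the design and error laws agree, then the data laws agree. The triangle inequality gives the lower bound on $\mathcal R_q$.

For the upper bound, note that $\mathcal H^\beta$ is compact in $C[0,1]$ and that the admissible design and error laws form weakly compact sets. So the set of models is weakly compact. The law $\mu$ of one subject's data depends continuously on the model. So does $Q_P\in C[0,1]$, since $Y\mapsto Q_Y$ is continuous with compact range.

Choose continuous functions $|g_j|\le1$ that separate probability measures, and put $\varrho(\mu,\mu')=\sum_{j\ge1}2^{-j}|\int g_j\,\mathrm d(\mu-\mu')|$. The empirical law satisfies $\mathbb E\varrho(\mu_n,\mu)\le n^{-1/2}$. From a finite set of models whose data laws form an $n^{-1/2}$-net, select one whose law $\hat\mu$ is closest to $\mu_n$. Then $\mathbb E\varrho(\hat\mu,\mu)\le3n^{-1/2}$.

By compactness and the first step, for each $\eta>0$ there is $\eta'>0$ such that $\varrho(\hat\mu,\mu)\le\eta'$ implies $\|Q_{\hat P}-Q_P\|_q\le\mathcal D_q(N)+\eta$. The loss is bounded, so Markov's inequality proves Proposition 1.

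Corollary 1 follows from Proposition 1 and Theorem 3, since the risk is nonincreasing in $n$. For Corollary 2, apply Proposition 1 conditionally on $X=x$, integrate against the weights, and use that the projection is nonexpansive. For its lower bound, take $X$ independent of $Y$, so that all three targets equal $Q_P$. ∎

## S2 Proof of Theorem 1

Each trajectory consists of a fixed, slightly corrugated ramp followed by $m$ dips, each short or long. Lengthening one dip will shift the quantile function by half a period of the corrugation.

Put $\eta=\tau/2$, so that $\omega=8\pi m/\eta$, and define
$$G(z)=1+z+\frac{\sin(\omega z)}{2\omega},\qquad H(v)=G^{-1}(v)-\frac{\eta(v-1)}4,\qquad r=H^{-1}.$$
Here $H'\in[1/2,2]$, $H(1)=0$ and $H(2)\ge1-1/(2\omega)-\eta/4>1-\eta$. Hence $1\le r<2$ on $[0,1-\eta]$. By scaling, $r(t)=1+\omega^{-1}r_1(\omega t)$, where $r_1$ does not depend on $m$ and has a smooth periodic derivative.

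Fix a nonincreasing $\chi\in C^\infty(\mathbb R)$ that equals 1 for $t\le1-2\eta$ and is positive exactly for $t<1-\eta$. For $a\in\{0,1\}$, fix a $C^\infty$ function $\phi_a:\mathbb R\to(0,3]$ with these properties:

- it equals 3 outside $(0,1)$ and has exactly one critical point in $(0,1)$;
- its slope is $\pm8$ wherever its value lies in $[1,2]$;
- $\lambda\{\phi_a\le1\}=(1+a)/8$.

Divide $[1-\eta,1]$ into $m$ equal cells with left endpoints $b_i$. For $\theta\in\{0,1\}^m$, put
$$V_\theta(t)=\begin{cases}3-\chi(t)\{3-r(t)\},&t\le1-\eta,\\ \phi_{\theta_i}\big(m(t-b_i)/\eta\big),&t\text{ in cell }i.\end{cases}$$
This function is positive and smooth, and it is strictly increasing on $[0,1-\eta]$. It has finitely many critical points, so its exceedance distribution is absolutely continuous. Since $\|V_\theta^{(j)}\|_\infty\le C_jm^j$ for every $j$, the path $Y_\theta=cm^{-\beta}V_\theta$ lies in $\mathcal H^\beta$ for small $c$.

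Let $k=\sum_i\theta_i$. For $1\le v\le r(1-2\eta)$,
$$F_{V_\theta}(v)=H(v)+\frac\eta m\sum_{i=1}^m\Big(\frac{1+\theta_i}8+\frac{v-1}4\Big)=G^{-1}(v)+\frac{\eta(m+k)}{8m}.$$
These values cover $[\tau,1-\tau]$. Inverting on that interval gives
$$Q_{V_\theta}(p)=1+p-\frac{\eta(m+k)}{8m}+(-1)^{m+k}\,\frac{\sin(\omega p)}{2\omega}.$$

Let $P_\pm$ be the law of $Y_\theta$ when $\theta$ is uniform on $\{(-1)^{m+k}=\pm1\}$. Under either law, any $m-1=N$ coordinates of $\theta$ are independent fair bits. Each value $Y_\theta(t)$ involves at most one coordinate, so $P_+\sim_NP_-$. Also $\mathbb Ek=m/2$ under both laws, which gives (1).

The last assertion follows from (1) and the identity
$$h_P(Q_P(p))=\frac1{(1-p)\,Q_P'(p)}. \tag{2}$$
∎

## S3 Auxiliary results on query algorithms

We use three published results on quantum algorithms that query a finite bit string $x$. Such algorithms may use classical randomness and classical queries. They may be run in sequence, in which case query counts add.

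**(A)** (Beals et al., 2001.) For an algorithm making at most $K$ queries, the probability of each output is a polynomial in $x$ of degree at most $2K$.

**(B)** (Lee et al., 2011, Theorem 1.1.) Let $f$ map bit strings to a finite set. Suppose that vectors $v_{x,i}$ satisfy
$$\sum_{i:x_i\ne y_i}\langle v_{x,i},v_{y,i}\rangle=\mathbf 1\{f(x)\ne f(y)\},\qquad \sum_i\|v_{x,i}\|^2\le K$$
for all $x,y$. Then $O(K)$ queries suffice to output $f(x)$ with probability at least $2/3$.

**(C)** (Kothari and O'Donnell, 2023, Theorem 1.1.) Let $\zeta$ be a known real function of a random index $i$, drawn from a known distribution, and of the bit $x_i$. Then $O(K)$ queries suffice to estimate $\mathbb E\zeta$ within $\operatorname{sd}(\zeta)/K$ with probability at least $2/3$. No bound on $\operatorname{sd}(\zeta)$ has to be supplied.

In (B) and (C), repeating $O(\log(1/\eta))$ times and taking the majority or the median reduces the failure probability to $\eta$.

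The first lemma is a known consequence of (B); see Lin and Lin (2016), Beigi and Taghavi (2020), and Cornelissen, Mande and Patro (2022). We include the short proof.

**Lemma 1.** *At each node of a deterministic decision tree, assign positive prices with product 1 to the two answers. Suppose every path has total price at most $K$. Then $O(K)$ quantum queries find the leaf reached by $x$ with probability at least $2/3$.*

*Proof.* Take orthonormal vectors $e_\nu$ indexed by the nodes. Let $v_{x,i}$ be the sum of $\sqrt{\text{price paid at }\nu}\;e_\nu$ over the nodes $\nu$ on the path of $x$ that read bit $i$. Among the nodes common to the paths of $x$ and $y$, only the node where they separate reads a bit on which $x$ and $y$ differ. That node contributes 1, and it exists exactly when the leaves differ. Apply (B). ∎

The next lemma is the main step. Its accuracy is what (C) would give if the nonconstant rows were known in advance.

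**Lemma 2.** *Let $x$ be a binary matrix with $R$ columns and at most $R$ rows. Let $\bar x_i$ be the row means and let $w_i>0$ be known weights. Put*
$$T=\sum_iw_i\bar x_i,\qquad W=\sum_{i:\ \text{row }i\text{ is not constant}}w_i .$$
*With $O(R)$ queries, one can output $\hat T$ such that $|\hat T-T|\le W/R$ with probability at least $3/4$. The implied constant is absolute.*

*Proof.* Read the first column and put $y_{ij}=|x_{ij}-x_{i1}|$. It remains to estimate $\sum_i\sigma_iw_i\bar y_i$, where the signs $\sigma_i=1-2x_{i1}$ are known. Row $i$ is nonconstant exactly when $\bar y_i>0$.

*Step 1: a decision tree.* Draw independent uniform columns $J_{il}$ for $1\le l\le R$. Given these, go through the pairs $(i,l)$ in nondecreasing order of $l/w_i$. Maintain a set $A$ of marked rows, initially empty, with total weight $w(A)$.

Skip the pair $(i,l)$ if $i\in A$ or $l\,w(A)>Rw_i$. Otherwise read $y_{iJ_{il}}$, and mark row $i$ if the answer is 1. With $A$ as it stands before the reading, give the answers 0 and 1 the prices $\kappa$ and $1/\kappa$, where
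$$\kappa=\Big\{\frac{w(A)+w_i}{R\,l\,w_i}\Big\}^{1/2}.$$

*Step 2: its total price.* Let $l^*$ be the last index read in row $i$. At every reading in this row, both $w(A)$ and $w_i$ are at most $Rw_i/l^*$. So the zeros in this row cost at most
$$\sum_{l\le l^*}\sqrt{2/(l\,l^*)}\le2\sqrt2 .$$

Suppose the ones occur at values $s_1\le\dots\le s_g$ of $l/w_i$. Let $W_j$ be the marked weight just after the $j$th one, with $W_0=0$. The last of these pairs was not skipped, so $s_gW_g=s_gW_{g-1}+l\le2R$. The ones therefore cost
$$\sum_{j=1}^g\sqrt{Rs_j}\;\frac{W_j-W_{j-1}}{\sqrt{W_j}}\le2\sqrt{Rs_gW_g}\le2\sqrt2\,R .$$
Every path thus costs at most $4\sqrt2R$. By Lemma 1, $O(R)$ queries produce the final set $A$ with failure probability at most $1/12$.

*Step 3: the unmarked rows.* The tree marks only nonconstant rows, so $w(A)\le W$ throughout. A nonconstant row that stays unmarked was therefore read at every $l\le Rw_i/W$, and always gave 0. Since $z(1-z)^j\le1/(j+1)$ on $[0,1]$,
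$$\bar y_i\Pr(i\notin A)\le\bar y_i(1-\bar y_i)^{\lfloor Rw_i/W\rfloor}\le\frac W{Rw_i}.$$
Summing over nonconstant rows gives
$$\mathbb E\sum_{i\notin A}w_i^2\bar y_i\le W^2/R. \tag{3}$$

*Step 4: importance sampling.* Choose row $i$ with probability $\pi_i$ proportional to $1/R+w_i\mathbf 1\{i\in A\}/w(A)$, omitting the second term if $A$ is empty. The normalizing constant is at most 2. Choose a uniform column $j$ and put $\zeta=\sigma_iw_iy_{ij}/\pi_i$. Given $A$, this variable has the required mean, and
$$\mathbb E(\zeta^2\mid A)\le2w(A)^2+2R\sum_{i\notin A}w_i^2\bar y_i .$$
By (3), the right side has expectation at most $4W^2$. It is therefore at most $48W^2$ with probability at least $11/12$. Apply (C) with $K=7R$ and failure probability $1/12$. The three failure probabilities sum to $1/4$. ∎

## S4 Proof of Theorem 2

Call a randomized rule with finitely many outcomes a *procedure of order $K$* if the probability of each outcome, as a function of $Y$, belongs to $\mathcal A_K$. Orders add under adaptive composition, because products of members of $\mathcal A_K$ and $\mathcal A_{K'}$ lie in $\mathcal A_{K+K'}$. By (A), a $K$-query algorithm applied to finitely many bits $\mathbf 1\{Y(t)\le u\}$ has order $2K$.

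We use the following *pilot*. Divide $[0,1]$ into $M$ equal cells. In each cell, read $Y$ at $d+1$ fixed relative positions, round the values to multiples of $M^{-\beta}$, and interpolate by a polynomial of degree at most $d$. This procedure has order $(d+1)M$. By Taylor's theorem, its outcome $\hat Y$ satisfies
$$\|\hat Y-Y\|_\infty\le\delta:=C_1M^{-\beta}$$
for some $C_1=C_1(\beta)\ge1$.

**Lemma 3.** *For $u\in\mathbb R$ and $\varepsilon\in(0,1]$, there is a procedure of order at most $C\varepsilon^{-1/(\beta+\gamma)}$ whose output satisfies*
$$F_Y(u-\varepsilon)\le\hat F\le F_Y(u+\varepsilon)$$
*with probability at least $3/4$, for every $Y\in\mathcal H^\beta$.*

*Proof.* Run the pilot. Up to finitely many points, the band $\{|\hat Y-u|\le\delta\}$ is a disjoint union of at most $R=(d+1)M$ intervals $I_i$, each inside one cell. Let $w_i$ be their lengths. Outside the band, the sign of $Y-u$ is known. Inside it, $|Y-u|\le2\delta$.

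We claim that
$$|Y(t)-Y(t')|\le C_2\,\delta\,(|t-t'|/w_i)^\gamma,\qquad t,t'\in I_i. \tag{4}$$
For $\beta\le1$, this follows from $w_i\le1/M$. For $\beta>1$, let $\Pi$ be the Taylor polynomial of $Y$ of degree $d$ at an endpoint of $I_i$. On $I_i$ we have $|Y-\Pi|\le w_i^\beta\le\delta$ and $|Y'-\Pi'|\le w_i^{\beta-1}\le\delta/w_i$. Since $|\Pi-u|\le3\delta$ there, Markov's inequality for polynomials gives $|\Pi'|\le6d^2\delta/w_i$. This proves (4).

Cut each $I_i$ into $R$ equal pieces with midpoints $t_{ij}$. Let $Z$ equal $Y(t_{ij})$ on the corresponding piece and equal $Y$ elsewhere. Put $e=C_2\delta R^{-\gamma}$. By (4), $\|Z-Y\|_\infty\le e$, and the values on adjacent pieces of one interval differ by at most $e$.

Apply Lemma 2 to $x_{ij}=\mathbf 1\{Y(t_{ij})\le u\}$. We have $F_Z(u)=\lambda\{\hat Y<u-\delta\}+T$, and we define $\hat F$ by replacing $T$ with $\hat T$.

A nonconstant row contains two adjacent pieces, one with value in $(u-e,u]$ and one with value in $(u,u+e]$. Each has length $w_i/R$. Therefore
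$$F_Z(u-e)\le F_Z(u)-W/R,\qquad F_Z(u)+W/R\le F_Z(u+e).$$
When $|\hat T-T|\le W/R$, it follows that $F_Y(u-2e)\le\hat F\le F_Y(u+2e)$. Since $e\le CM^{-\beta-\gamma}$, it suffices to take $M=\lceil C\varepsilon^{-1/(\beta+\gamma)}\rceil$. ∎

We now locate $Q_Y(p)$ by $J$ steps of an interval search, starting from $[-1,1]$. At step $j=0,\dots,J-1$, the current interval has length $\ell_j=2(3/4)^j$. Apply Lemma 3 at its midpoint $u$ with $\varepsilon=\ell_j/4$. Take the median of $O(J-j)$ repetitions, so that the step fails with probability at most $2^{-(J-j)}$.

If $\hat F\ge p$, keep the left three quarters of the interval, and otherwise keep the right three quarters. A successful step retains $Q_Y(p)$: in the first case $Q_Y(p)\le u+\varepsilon$, and in the second $Q_Y(p)>u-\varepsilon$.

Output the final midpoint. If the first failure occurs at step $j$, the error is at most $\ell_j$. The expected absolute error is thus at most
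$$\ell_J+\sum_{j<J}2^{-(J-j)}\ell_j\le3\ell_J .$$
The total order is at most
$$C\sum_{j<J}(J-j)\,\ell_j^{-1/(\beta+\gamma)}\le C'\ell_J^{-1/(\beta+\gamma)}.$$
Choose the largest $J$ for which the last bound is at most $N$, and let $\Phi(Y)$ be the expected output. Then $\Phi\in\mathcal A_N$ has the asserted accuracy. For the finitely many $N$ that admit no such $J$, take $\Phi=0$. ∎

## S5 Proof of Theorem 3

**Upper bound.** Theorem 2 gives $\|D\|_\infty\le CN^{-\beta-\gamma}$, which settles the case $\beta\ge1$. For $\beta<1$, we use $\|D\|_q\le\|D\|_1^{1/q}\|D\|_\infty^{1-1/q}$, so it remains to show that $\|D\|_1\le CN^{-\beta-1}$. We localize the moment argument for binomial mixtures of Tian, Kong and Valiant (2017).

Let $g=\operatorname{sign}D$ and $\Gamma(z)=\int_z^1g$. Then $\Gamma$ is 1-Lipschitz and
$$\int_0^1gQ_Y=-\Gamma(0)+\int_{-1}^1\Gamma(F_Y(u))\,\mathrm du .$$
We may assume $N\ge2$. Run the pilot with $M=\lfloor N/2\rfloor$; here $d=0$. Put $\mu(u)=\lambda\{|\hat Y-u|\le\delta\}$. When $\mu(u)>0$,
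$$F_Y(u)=\lambda\{\hat Y<u-\delta\}+\mu(u)z,$$
where $z$ is the fraction of the band on which $Y\le u$. When $\mu(u)=0$, the pilot determines $F_Y(u)$.

Fix $u$ and a pilot outcome. By Jackson's theorem, $\Gamma(F_Y(u))$ is within $C\mu(u)/M$ of a polynomial in $z$ of degree $M$. Each power $z^l$ is an average of products of $l$ indicators $\mathbf 1\{Y(t)\le u\}$. By Fubini's theorem, the polynomial times the indicator of the pilot outcome has the same expectation under $P$ and $\tilde P$. Consequently
$$\|D\|_1\le\frac CM\,\mathbb E_P\!\int\mu(u)\,\mathrm du=\frac{2C\delta}M\le C'N^{-\beta-1}.$$

**Lower bound for $\beta\ge1$.** By (1), $\|Q_{P_+}-Q_{P_-}\|_1\ge cN^{-\beta-1}$, and $\|\cdot\|_q\ge\|\cdot\|_1$.

**Lower bound for $\beta<1$.** Put $m=4N$. We combine a dual polynomial of the kind used by Bun and Thaler (2015) with a Cantor staircase.

*The two laws.* On the nodes $\{\pm1\}\cup\{2i:|i|\le N\}$, consider the divided difference weights $\nu(x)=\prod_{y\ne x}(x-y)^{-1}$. They annihilate all polynomials of degree at most $N$. Direct computation and Wallis' product give
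$$\frac{|\nu(2i)|}{|\nu(0)|}=\frac{N!^2}{(N+i)!\,(N-i)!\,|4i^2-1|}\le\frac1{|4i^2-1|},\qquad \frac{|\nu(\pm1)|}{|\nu(0)|}=\frac12\prod_{i=1}^N\frac{4i^2}{4i^2-1}\le\frac\pi4 .$$
Hence $\sum|\nu|<4|\nu(0)|$.

Shift the nodes by $2N$ and rescale so that $\sum|\nu|=2$. Then $\nu=\nu_+-\nu_-$ for two probability distributions on $\{0,\dots,m\}$, and $|\nu(2N)|>1/2$. So for some $k_0\in\{2N-1,2N\}$,
$$\Big|\sum_{k\le k_0}\nu(k)\Big|\ge\frac14 . \tag{5}$$
Draw $k$ from $\nu_\pm$, and then draw $\theta\in\{0,1\}^m$ uniformly among strings with $k$ ones. Given $k$, the probability of any pattern on $N$ coordinates is a polynomial in $k$ of degree at most $N$. The two laws of $\theta$ therefore agree on any $N$ coordinates.

*The staircase.* Let $b=2^{1/\beta}>2$, and let $l$ be maximal with $b^l\le m$. Let $E$ consist of the integer parts of the sums $\sum_{0\le i<l}e_ib^i$ with $e_i\in\{0,1\}$. Two sums whose highest differing digit is $i$ differ by at least $\max(1,cb^i)$. Thus $E\subset\{0,\dots,m-1\}$ has $2^l\ge m^\beta/2$ elements, and any interval of length $s\ge1$ contains at most $Cs^\beta$ of them.

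Put $\rho(x)=\min\{1,\max(0,2x)\}$. For $\xi\in\{0,1\}^E$, define
$$\psi(v)=m^{-\beta}\sum_{j\in E}\xi_j\,\rho(mv-j).$$
This function is nondecreasing, takes values in $[0,1]$, and is constant on each side of $[0,1]$. It is $\beta$-Hölder with a constant depending only on $\beta$. Indeed, use the slope bound $2m^{1-\beta}$ at distances below $1/m$ and the counting bound at larger distances.

*The trajectories.* Divide $[0,1]$ into $m$ equal cells. On cell $i$, with local coordinate $s\in[0,1]$, put
$$Y=c\,m^{-\beta}\,\psi(4|s-1/2|-\theta_i).$$
All cell endpoints carry the same value, so $Y\in\mathcal H^\beta$ for small $c$. For each fixed $\xi$, the two laws of $\theta$ give $P\sim_N\tilde P$.

For $v\in[0,1]$, the argument of $\psi$ is at most $v$ on a set of measure $(v+k/m)/2$. Hence $Q_Y(p)=cm^{-\beta}\psi(2p-k/m)$, and
$$D(p)=c\,m^{-2\beta}\sum_{j\in E}\xi_j\sum_k\nu(k)\,\rho(2mp-j-k).$$
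If $2mp-j\in[k_0+1/2,k_0+1]$, the inner sum for this $j$ is the sum in (5). These conditions define $|E|$ disjoint subintervals of $(0,1)$, each of length $1/(4m)$.

Now let the $\xi_j$ be independent fair bits. On these intervals, $\mathbb E_\xi|D(p)|\ge cm^{-2\beta}/8$. By Jensen's inequality, some $\xi$ satisfies
$$\|D\|_q\ge\frac c8\,m^{-2\beta}\Big(\frac{|E|}{4m}\Big)^{1/q}\ge c'N^{-2\beta-(1-\beta)/q}.$$
For $q=\infty$, the same conclusion follows by considering a single $p$. ∎

## S6 Proof of Theorem 4

**Lemma 4.** *Let $\beta=2$, and let $M\ge4$ be a power of two with $C\sqrt M\log^2M\le N$, where $C$ is a sufficiently large absolute constant. If $P\sim_N\tilde P$, then*
$$|D(p+1/M)-D(p)|\le10M^{-2},\qquad 0<p<1-1/M .$$

*Proof.* Let $Z$ be the linear interpolant of $Y$ at the points $j/M$, so that $\|Z-Y\|_\infty\le M^{-2}$. Fix $u$ and put $x_j=\mathbf 1\{Y(j/M)\le u\}$. Let $f(u)$ be the sum of $1/|Z'|$ over the grid cells whose end bits differ. This is the density of the absolutely continuous part of $F_Z$.

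*A decision tree.* Read $x_0$ and $x_M$ at unit prices. Then, for $\ell=1,1/2,\dots,2/M$ in turn, read the midpoint bit of every dyadic interval of length $\ell$. Call a reading a *surprise* if the two end bits agree and the midpoint bit differs from them. Abort as soon as there are more than $M\ell$ surprises at length $\ell$.

An interval with a surprise contains a critical point of $Y$, so $|Y'|\le\ell$ on it. It also contains a grid cell whose end bits differ, and that cell contributes at least $1/\ell$ to $f(u)$. Therefore
$$\text{the tree aborts only if } f(u)>M. \tag{6}$$

*Its total price.* If the end bits agree, charge $1/(\ell\sqrt M)$ for a surprise and $\ell\sqrt M$ otherwise. These readings cost at most $3\sqrt M$ at each length.

If the end bits differ, charge 1 for either answer. The number of intervals with differing end bits changes only through surprises, each of which adds two. After any completed length, it is thus at most
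$$1+2\sum_\ell\min(1/\ell,\,M\ell)\le C\sqrt M .$$
Every path costs $O(\sqrt M\log M)$. By Lemma 1 and repetition, $O(\sqrt M\log^2M)$ queries find the leaf with failure probability at most $M^{-2}$.

*The increment.* A leaf that does not abort specifies all the bits, and at most $C\sqrt M$ cells have differing end bits. The values of $Y$ at the ends of these cells then determine $F_Z(u)$. Consider the event
$$E_u=\{\text{the tree does not abort, and }p\le F_Z(u)<p+1/M\}.$$
By (A), its indicator is uniformly within $M^{-2}$ of a member of $\mathcal A_N$. Hence
$$|P(E_u)-\tilde P(E_u)|\le2M^{-2}. \tag{7}$$

The interval $U=\{u:p\le F_Z(u)<p+1/M\}$ has length $Q_Z(p+1/M)-Q_Z(p)$, and $\int_Uf\le1/M$. By (6), the tree aborts on a subset of $U$ of measure at most $M^{-2}$. Thus
$$\Big|Q_Y(p+1/M)-Q_Y(p)-\int_{-1}^1\mathbf 1_{E_u}\,\mathrm du\Big|\le3M^{-2}.$$
Take expectations under both laws and apply (7). ∎

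**Upper bounds.** Put $p=F_P(u)$ and $\tilde p=F_{\tilde P}(u)$. Theorem 2 and $Q_{\tilde P}'\ge1/L$ give $|p-\tilde p|\le CN^{-3}$ for large $N$. This is the bound for $S$.

Apply Lemma 4 with $M\asymp N^2/\log^4N$. Since $D'$ is $2L$-Lipschitz, $|D'(p)|\le(10+L)/M$. Therefore
$$|Q_P'(p)-Q_{\tilde P}'(\tilde p)|\le CN^{-2}\log^4N .$$
The denominators in (2) are at least $\tau/L$, so the bound for $h$ follows.

**Lower bounds.** Mix each of the laws $P_\pm$ from Theorem 1, in equal proportions, with the deterministic path $(1+t)/2$. The mixtures are again related by $\sim_N$, and their mean quantile functions are $(1+p)/4+Q_{P_\pm}(p)/2$. By (1), for large $N$ these have first derivatives in $[1/4,1]$ and second derivatives $O(1/N)$ on $[\tau,1-\tau]$. So Assumption 3 holds.

At a level $p\in[1/4,3/4]$ with $\sin(\omega p)=1$, the two quantiles differ by at least $cN^{-3}$. Since the slopes are at most 1, the exceedance functions differ by at least as much at either quantile.

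At a level $p\in[1/4,3/4]$ with $\omega p\in2\pi\mathbb Z$, the quantiles coincide and their derivatives differ by at least $cN^{-2}$. By (2), so do the forces of centrality. ∎
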